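# Bayes-Optimal Lifelong Learning of Priors for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In lifelong learning of multi-armed bandits, a system can pass on its experience by choosing the prior of a fixed base learner. We ask how much reward is lost by transferring only a prior when the base learner is Thompson sampling. For rewards in $[0,1]$, nothing is lost: in every task environment, the supremum of the transfer reward over priors is the Bayes-optimal value. The same holds for unit-variance Gaussian tasks if the prior may be slightly uncertain about the variance. When the prior must use the exact Gaussian likelihood, we show that UCB, MOSS and the Gittins rule are limits of Thompson sampling. With this likelihood, $K\ge3$ arms, $m$ rounds and means in $[0,1]$, every environment has a prior whose regret is at most $1+\epsilon$ times the Bayes-optimal regret, plus a polynomial in $K\ln(m)/\epsilon$. In contrast, the true prior can have regret of order $\sqrt m$ when the optimum is $O(\ln m)$.

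## 1 Introduction

In Baxter's model of lifelong learning [4], tasks are drawn from an unknown environment, and past tasks are used to select an inductive bias for future ones. Flynn, Reeb, Kandemir and Peters [5] study this model for multi-armed bandit (MAB) tasks. Their inductive bias is the prior given to a fixed base learner. They judge a prior by its transfer reward, the average reward that it yields on a new task. A prior selected in this way does not have to describe the environment correctly.

For example, suppose that each task is to treat a short sequence of patients during an outbreak. One treatment is never the best, but the response to it reveals which of the others is. A good strategy tries this treatment first. A base learner that samples treatments according to their probability of being best will never try it, if its prior is correct. An incorrect prior might do better.

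In this work, we ask how much better. **Can the choice of prior alone make a fixed base learner as good as the best bandit algorithm for the environment?** The base learner used in the experiments of [5] changes the odds of two actions by a factor of at most $e^{\sqrt m/K}$, which limits what any prior can achieve. We therefore consider the standard Bayesian base learner, Thompson sampling [22], whose prior is a distribution over tasks.

The difficulty is that the prior is fixed before the task begins. From then on, Bayes' rule determines all behaviour, and an arm is played only if it is best in a sampled task. A Bayes-optimal algorithm may play arms that it knows to be bad, and its choice among them can depend on the data in an intricate way.

We make the following contributions:

1. We show that the best prior attains the Bayes-optimal transfer reward, to any accuracy, in every environment with rewards in $[0,1]$. The same holds in Gaussian environments if the prior has any slack in the variance (Theorem 1).
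2. With the exact Gaussian likelihood and $K\ge3$, we show that the best prior attains the Bayes-optimal regret up to a factor $1+\epsilon$ and an additive term that is polylogarithmic in $m$ (Theorem 2). The arm means may be arbitrarily dependent.
3. We show that a large class of index algorithms are limits of Thompson sampling with the exact Gaussian likelihood. This gives priors under which unmodified Thompson sampling is minimax optimal, or approaches the value of the Gittins rule (Section 4).

## 2 Thompson Sampling

A task assigns a reward distribution with mean $\theta_a$ to each arm $a\in\{1,\dots,K\}$. A prior $P$ is a distribution over tasks whose reward distributions have specified densities with respect to a common measure. In each round, Thompson sampling draws a task from the posterior and plays its best arm, with ties going to the lowest index. We call this algorithm $\mathrm{TS}_P$.

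Its analyses often take $P$ to be the environment itself [16]. This choice can be far from optimal, as the following version of the revealing-action example of Russo and Van Roy [17] shows.

**Example.** Let rewards be Gaussian with unit variance, let $m\ge2$, and let $\Delta=1/(2\sqrt m)$. The mean vector is $(1,1-\Delta,0)$ or $(1-\Delta,1,1/2)$, with equal probability. With the true prior, arm 3 is never played. The two laws of the history then have KL divergence at most $m\Delta^2/2=1/8$, and total variation distance at most $1/4$. Each round is a mistake with probability at least $3/8$, so the regret is at least $3\sqrt m/16$.

Alternatively, $\lceil16\ln m\rceil$ pulls of arm 3 identify the task with error probability at most $m^{-1/2}$. Committing afterwards gives regret at most $16\ln m+2$.

## 3 Optimal Priors for Lifelong Multi-Armed Bandits

### 3.1 Problem Setup

A task is drawn from an environment $\mathcal T$ with $\mathbb E\max_a|\theta_a|<\infty$, and lasts for $m$ rounds. Given the task, each arm has an independent stack of i.i.d. rewards, and each pull reveals the next one. The transfer reward and the regret of a policy $\pi$ are

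$$
\mathcal R(\pi)=\mathbb E\Big[\frac1m\sum_{t=1}^m\theta_{a_t}\Big],\qquad
\mathrm{Reg}(\pi)=\mathbb E\Big[\sum_{t=1}^m\Delta_{a_t}\Big],\qquad \Delta_a=\max_b\theta_b-\theta_a .
$$

Here the policy collects its own data, and the expectations include the draw of the task. The Bayes-optimal values are $\mathcal R^*=\sup_\pi\mathcal R(\pi)$ and $\mathrm{Reg}^*=\inf_\pi\mathrm{Reg}(\pi)$, where $\pi$ ranges over all history-dependent policies.

Flynn et al. sample the prior from a hyperposterior. The transfer reward is linear in the hyperposterior, so the best value available to any hyperposterior is $\sup_P\mathcal R(\mathrm{TS}_P)$.

For a history, let $N_a$ be the number of pulls of arm $a$ and let $S_a$ be the sum of its rewards. We write $|N|=\sum_aN_a$, and $\mathcal N$ for the set of count vectors with $|N|<m$.

### 3.2 Classes of Priors

The answer depends on which tasks the prior may contain.

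- $\mathsf B$ is the class of finitely supported priors on tasks with rewards in $[0,1]$. This is the task space of [5].
- $\mathsf G_\delta$ is the class of finitely supported priors on Gaussian tasks with real means and variances in $[1-\delta,1+\delta]$, where $0\le\delta<1$.

A *Gaussian environment* is any distribution over Gaussian tasks with unit variances. Its distribution of means is arbitrary. Thus priors in $\mathsf G_0$ use exactly the right likelihood.

The class $\mathsf G_0$ imposes a real restriction on behaviour. Fix $N$ and move an amount $s>0$ from $S_b$ to $S_a$. This multiplies the posterior weight of each task by $e^{s(\theta_a-\theta_b)}$, before normalisation. The odds of playing $a$ against $b$ therefore cannot decrease, whatever the prior. We cannot expect to copy an arbitrary policy in this class.

### 3.3 Main Results

The argument for $\mathsf G_0$ has two parts. Lemmas 2 and 3 identify simple rules that Thompson sampling can copy. Lemmas 4 and 5 show that one of these rules is nearly Bayes-optimal. We then state our two theorems.

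Call a deterministic policy $\pi$ *imitable* in a class if the class contains priors $P_L$ with the following property. At almost every history generated by $\pi$, the probability that $\mathrm{TS}_{P_L}$ chooses the action of $\pi$ tends to 1 as $L\to\infty$.

**Lemma 1.** *If $\pi$ is imitable by $P_L$, then $\mathcal R(\mathrm{TS}_{P_L})\to\mathcal R(\pi)$.*

*Proof.* Run both policies on the same task and reward stacks. Let $f_L\in[0,m]$ be the sum, along the history of $\pi$, of the probabilities that $\mathrm{TS}_{P_L}$ chooses another action. The runs differ with probability at most $\mathbb Ef_L$, which tends to 0 by dominated convergence. When they differ, their average mean rewards differ by at most the integrable quantity $2\max_a|\theta_a|$. ∎

For a Gaussian task with unit variances, the log-likelihood is

$$
\sum_a\big(\theta_aS_a-\tfrac12\theta_a^2N_a\big),
$$

up to a term that does not involve $\theta$. When the means are large, the second term dominates, and it does not depend on their signs. We use the magnitudes of the means to recognise $N$, and their signs to choose an action.

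Call $u:\mathcal N\to(0,\infty)^K$ *separating* if there is a function $w$ such that, for every $N\in\mathcal N$,

$$
N'\mapsto w(N')+\frac12\sum_au_a(N')^2N_a\quad\text{is uniquely minimised over $\mathcal N$ at }N'=N. \tag{1}
$$

**Lemma 2.** *Let $u$ be separating. For each $N\in\mathcal N$, fix a finite nonempty list of pairs $(\sigma,\beta)\in\{-1,1\}^K\times\mathbb R$. Consider the policy that selects the pair maximising $\beta+\sum_a\sigma_au_a(N)S_a$ and then plays $\arg\max_a\sigma_au_a(N)$. If the maximising pair is almost surely unique, this policy is imitable in $\mathsf G_0$.*

*Proof.* For each $N'$ and each pair in its list, give $P_L$ an atom with

$$
\theta_a=L\sigma_au_a(N'),\qquad\text{weight}\ \propto\ \exp\big(-L^2w(N')+L\beta\big).
$$

At a history with statistics $(N,S)$, its log posterior weight is, up to a common term,

$$
-L^2\Big(w(N')+\frac12\sum_au_a(N')^2N_a\Big)+L\Big(\beta+\sum_a\sigma_au_a(N')S_a\Big).
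$$

There are finitely many atoms. By (1), the posterior concentrates on those with $N'=N$ as $L\to\infty$. Among these, it concentrates on the maximising pair. ∎

We apply this lemma to two kinds of rules.

- An *index rule* plays $\arg\max_a\{g_a(N_a)S_a+B_a(N)\}$, with ties going to the lowest index. Each $g_a$ is positive and strictly decreasing. The bonuses $B_a(N)\in[-\infty,\infty)$ are arbitrary, provided that at least one is finite for each $N$.
- A *threshold rule* has a fixed schedule of arms $\alpha(0),\dots,\alpha(m-1)$. At each $N$, it either plays an arm determined by $N$, or tests the arm $a=\alpha(|N|)$, which must have $N_a\ge1$. A test plays $a$ if $S_a>h(N)$, and another arm $b(N)$ otherwise. The functions $h$ and $b$ are arbitrary.

**Lemma 3.** *Index rules and threshold rules are imitable in $\mathsf G_0$.*

*Proof.* For an index rule, take $u_a(N)=g_a(N_a)$ and $w(N)=\sum_aw_a(N_a)$, where

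$$
w_a(k+1)-w_a(k)=\tfrac12\big(g_a(k)^2-g_a(k+1)^2\big)\big(k+\tfrac12\big).
$$

The increments of $k\mapsto w_a(k)+g_a(k)^2N_a/2$ have the sign of $k+\frac12-N_a$, so (1) holds.

For each arm $a$ with a finite bonus, list the sign vector that is positive only at $a$, with $\beta=2B_a(N)$. Among unpulled arms, retain only the one that the rule prefers. The score of each listed pair is twice the index of its arm, plus a common term. Any tie involves a pulled arm and has probability zero. Lemma 2 applies.

For a threshold rule, take

$$
u_a(N)^2=2m^2(m-|N|)+(m-N_a)+m\,\mathbb I\{a=\alpha(|N|)\},\qquad
w(N)=\frac{2m^2|N|^2+\|N\|_2^2}{4}.
$$

Up to a term that does not involve $N'$, the function in (1) equals

$$
\frac{m^2}{2}\big(|N'|-|N|\big)^2+\frac14\|N'-N\|_2^2+\frac m2N_{\alpha(|N'|)}.
$$

The last term lies in $[0,m^2/2)$ and is constant on $\{N':|N'|=|N|\}$. Hence (1) holds. Also, $u(N)$ has its unique largest entry at $\alpha(|N|)$.

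To play a fixed arm, list only the sign vector that is positive at that arm alone. To perform a test, list two pairs. The first is positive exactly at $a$ and $b$, with $\beta=-u_a(N)h(N)$. The second is positive only at $b$, with $\beta=u_a(N)h(N)$. Their best arms are $a$ and $b$, and their scores differ by $2u_a(N)(S_a-h(N))$. Lemma 2 applies again. ∎

A threshold rule can compute any function of the counts, but it has very limited access to the rewards. Our next step is to store an approximation of each arm's sample mean in that arm's count. We pull the arm while a threshold rises, and stop when the threshold passes the sample mean.

Fix $K\ge3$, $m\ge3$ and $\epsilon\in(0,1]$. Set

$$
J=K\Big\lceil1+\frac{2\ln m}{\epsilon}\Big\rceil,\quad M=K+5,\quad H=M(J+1),\quad D=8\sqrt{\ln m},\quad\eta=\frac{\epsilon}{KJD^2}.
$$

Let $n_0=0$, let $n_1$ be the smallest multiple of $M$ with $\sqrt{n_1}\ge20HJD^2/\eta^3$, and let $n_{j+1}=M\lceil(1+\epsilon)n_j/M\rceil$ for $j\ge1$. With $\Lambda=K\ln(m)/\epsilon$, we have $HJD^2=O(\Lambda^3)$ and $1/\eta=O(\Lambda^2)$. Therefore

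$$
Kn_1=O(\Lambda^{19}). \tag{2}
$$

We mark intervals of counts called *ramps*. Ramp $j$ is $[p_j,p_j+\ell_j)$, where

$$
I_j=\lceil3\sqrt{n_j}/\eta\rceil,\qquad\ell_j=H(I_j+1),\qquad p_j=n_j+\sum_{i<j}\ell_i .
$$

It consists of *cells* $0,\dots,I_j$, each of length $H$. Every cell begins at a multiple of $M$. For $j\ge1$, cell $i$ represents the value $y_{j,i}=-1+i\eta/\sqrt{n_j}$. The $n_j-n_{j-1}$ rewards at stack positions $p_{j-1}+\ell_{j-1}+1,\dots,p_j$ form *block* $j$ of an arm.

While an arm moves to its next ramp, its count passes through cells that do not describe its data. Two other arms therefore record, in their counts modulo $M$, which arm is moving. This is where we need $K\ge3$.

> **Algorithm 1: Move arm $a$ from ramp $j-1$ to ramp $j$**
>
> Let $b=a+1$ and $c=a+2$, cyclically in $\{1,\dots,K\}$. Set $(k_b,k_c)=(1,a+3)$ if $j$ is odd, and $(k_b,k_c)=(2,a+2)$ if $j$ is even.
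>
> 1. Pull $b$ exactly $k_b$ times, and then pull $c$ exactly $k_c$ times.
> 2. Pull $a$ repeatedly. Whenever $N_a$ is at the start of a cell $i$ of ramp $j$, end this step if $S_a/N_a\le y_{j,i}$ or $i=I_j$.
> 3. Pull $b$ another $M-k_b$ times, and then pull $c$ another $M-k_c$ times.

A *ramp policy* first moves arms $1,\dots,K$ to ramp 1. It then selects each further move as a function of $N$, until $\sum_an_{j_a}\ge m$, where $j_a$ is the ramp of arm $a$. By this time it has made at least $m$ pulls, of which only the first $m$ are executed in the task.

Since $n_j\ge(1+\epsilon)^{j-1}$, there are at most $J$ moves. Between moves, all counts are multiples of $M$. An arm finishes its own move at the start of a cell, and each move of another arm adds at most $M$ to its count. As $H>MJ$, it stays in that cell until its next move.

**Lemma 4.** *Every ramp policy is a threshold rule.*

*Proof.* We show that $N$ determines the next instruction. Let $r$ be the vector of residues of $N$ modulo $M$, and consider its number of nonzero entries.

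*None.* A move is starting. The arm to move is the first one still in ramp 0, or otherwise the prescribed function of $N$.

*One.* If the nonzero residue is at least 3, it belongs to arm $c$ in Step 3, and this arm is pulled. Otherwise, it belongs to arm $b$ in Step 1. This identifies $a$. Its count identifies $j$, and hence the next pull.

*Two.* The nonzero entries are at $b$ and $c$. Since $K\ge3$, this pair identifies $a$. The possible values of $(r_b,r_c)$ are:

| | $j$ odd | $j$ even |
|---|---|---|
| Step 1 | $(1,k)$ with $k<a+3$ | $(2,k)$ with $k<a+2$ |
| Step 2 | $(1,a+3)$ | $(2,a+2)$ |
| Step 3 | $(k,a+3)$ with $k\ge2$ | $(k,a+2)$ with $k\ge3$ |

These six sets are disjoint, so the step and the parity of $j$ are determined.

*Three.* The policy is in Step 2, and the nonzero entries are at $a,b,c$. For $K\ge4$ they identify $a$. For $K=3$, at most one arm $a$ satisfies both $r_{a+1}\le2$ and $r_{a+2}\ge3$. In either case, $r_b$ gives the parity of $j$.

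In Step 2, this parity distinguishes the destination ramp from the ramp being left. Thus $N$ determines whether a test is due, and its threshold. A test leads to a pull of $a$ or $b$. It occurs only when $r_a=0$, so that $|N|\equiv k_b+k_c=a+4\pmod M$. These residues are distinct for different $a$. We can therefore use any schedule with $\alpha(t)=a$ whenever $t\equiv a+4\pmod M$. ∎

It remains to choose the moves. We plan optimally as though the values stored in the cells were the exact sample means. Outside a negligible set, the rounding changes the posterior by a factor close to 1. Regret is nonnegative, so the resulting planning error is also multiplicative. The proof of the next lemma is in Appendix A.1.

**Lemma 5.** *Suppose that $Kn_1<m$. For every Gaussian environment with means in $[0,1]^K$, there is a ramp policy $\pi$ with*

$$
\mathrm{Reg}(\pi)\le e^{6\epsilon}\big(\mathrm{Reg}^*+1\big)+2Kn_1 .
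$$

We can now give the main results. In the first, the prior has a spare parameter with which to designate the best arm, and no reward is lost.

**Theorem 1.** *Let $K$ and $m$ be arbitrary.*

*(a) In every environment with rewards in $[0,1]$, we have $\sup_{P\in\mathsf B}\mathcal R(\mathrm{TS}_P)=\mathcal R^*$.*

*(b) In every Gaussian environment and for every $\delta\in(0,1)$, we have $\sup_{P\in\mathsf G_\delta}\mathcal R(\mathrm{TS}_P)=\mathcal R^*$.*

*Proof.* We prove (a) here and (b) in Appendix A.2.

It suffices to compete with deterministic policies. Such a policy is a finite collection of Borel functions of rewards, one for each sequence of past actions. Under the reward law for that action sequence, each function agrees, outside an arbitrarily unlikely set, with a function of the dyadic intervals containing the rewards. By a union bound, $\mathcal R^*$ is approached by policies that observe rewards only through a finite partition of $[0,1]$ into intervals.

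Fix a partition with $d$ intervals. Let $C_{a,i}$ count the rewards of arm $a$ in interval $i$. The posterior under $\mathcal T$, given these coarse observations, depends only on the table $C$. By backward induction, some policy $\pi(C)$ is optimal for the partition. By Lemma 1, it suffices to show that $\pi$ is imitable in $\mathsf B$.

Choose $z_0<z_1$ in $[0,1]$ that are not atoms of any arm's marginal reward law. Add these marginal laws to Lebesgue measure, and let $\lambda_i$ be the normalised restriction of the sum to interval $i$.

For each table $C'$ with total less than $m$, define a task as follows. Arm $a$ draws its reward from $\lambda_i$ with probability $e^{-L(m-C'_{a,i})}$. The remaining probability is placed at $z_1$ if $a=\pi(C')$, and at $z_0$ otherwise. For large $L$, this is a valid task with unique best arm $\pi(C')$. We use its piecewise constant densities with respect to $\sum_i\lambda_i+\delta_{z_0}+\delta_{z_1}$, and give it prior weight proportional to $e^{-L\|C'\|_2^2/2}$.

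Almost surely, $z_0$ and $z_1$ are never observed. At a history with table $C$, the posterior weight of $C'$ is then proportional to

$$
\exp\Big(-\frac L2\|C'\|_2^2+L\langle C',C\rangle\Big)\ \propto\ \exp\Big(-\frac L2\|C'-C\|_2^2\Big).
$$

The posterior concentrates on $C'=C$, so $\pi$ is imitable. ∎

In the second result, the likelihood is exactly that of the environment.

**Theorem 2.** *There is a universal constant $c_0$ with the following property. Let $K\ge3$, $m\ge3$ and $\epsilon\in(0,1]$. For every Gaussian environment with means in $[0,1]^K$, there is a prior $P\in\mathsf G_0$ such that*

$$
\mathrm{Reg}(\mathrm{TS}_P)\le(1+\epsilon)\,\mathrm{Reg}^*+c_0\Big(\frac{K\ln m}{\epsilon}\Big)^{19}.
$$

*Proof.* Use the construction above with $\epsilon/12$ in place of $\epsilon$. If $Kn_1\ge m$, every prior has regret at most $Kn_1$, and (2) gives the claim.

Otherwise, take the policy of Lemma 5. By Lemmas 3 and 4, it is imitable in $\mathsf G_0$. By Lemma 1, some $P\in\mathsf G_0$ exceeds its regret by at most 1. The result follows from (2) and $e^{\epsilon/2}\le1+\epsilon$. ∎

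In particular, fix $K\ge3$ and take any sequence of these environments in which $\mathrm{Reg}^*$ grows faster than every power of $\ln m$. The ratio of the best prior's regret to $\mathrm{Reg}^*$ tends to 1.

The equality in Theorem 1 does not hold for every class of priors.

**Proposition 1.** *There is a Bernoulli environment with $K=3$ and $m=2$ in which every prior on Bernoulli tasks satisfies $\mathrm{Reg}(\mathrm{TS}_P)\ge\mathrm{Reg}^*+0.004$.*

*Proof.* Let the means be $(0.8,0.86,0.5)$ or $(0.2,0,0.5)$, with equal probability. The best total rewards after opening with arms 1, 2 and 3 are $1.094$, $1.0848$ and $1$. The two outcomes of arm 1 are equally likely. They give posterior means $(0.68,0.688,0.5)$ and $(0.32,0.172,0.5)$, so repeating arm 1 loses at least $0.008$ after either outcome.

Suppose that $\mathrm{TS}_P$ opens with arm 1 with probability $p$. Under $P$, the posterior probability that arm 1 is best has mean $p$. It is therefore at least $p$ after one of the two outcomes. The excess regret is at least $0.0092(1-p)+0.004p^2\ge0.004$. ∎

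## 4 Algorithms Obtained by Choosing the Prior

### 4.1 Index Algorithms

Take $g_a(k)=1/k$ for $k\ge1$ and $g_a(0)=2$. Index rules then include every algorithm that pulls each arm once and afterwards maximises the sample mean plus a function of the counts. By Lemma 3, UCB and MOSS [2] are limits of Thompson sampling with the correct Gaussian likelihood.

**Corollary 1.** *For all $m\ge K$, there is a prior $P\in\mathsf G_0$ such that $\mathrm{TS}_P$ has regret at most $39\sqrt{Km}+K+1$ on every unit-variance Gaussian task with means in $[0,1]^K$.*

*Proof.* MOSS has regret at most $39\sqrt{Km}+\sum_a\Delta_a$ on every 1-subgaussian task [11, Theorem 9.1]. Imitate it using Lemma 3, and let $f_L$ be as in Lemma 1. The likelihood ratio of a history under $\theta\in[0,1]^K$ against $\theta=0$ has second moment at most $e^m$. Hence $\mathbb E_\theta f_L\le(e^m\,\mathbb E_0f_L^2)^{1/2}$, which tends to 0 uniformly in $\theta$. Choose $L$ so that this is at most $1/m$. ∎

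**Corollary 2.** *Consider a Gaussian environment with independent means $\theta_a\sim\mathrm N(\mu_a,\tau_a^2)$, $\tau_a>0$, an infinite horizon and a discount factor $\gamma\in(0,1)$. The supremum over $P\in\mathsf G_0$ of the expected discounted reward of $\mathrm{TS}_P$ is the Bayes-optimal value.*

*Proof.* The Gittins rule is optimal. For these arms, its index is the posterior mean plus a function of the arm's count [7]. The posterior mean is $(S_a+\mu_a\tau_a^{-2})/(N_a+\tau_a^{-2})$, so this is an index rule. Imitate its first $m$ rounds and couple the runs as in Lemma 1. Later rounds change the value by at most $2\gamma^m\,\mathbb E\max_a|\theta_a|/(1-\gamma)$. Let $L\to\infty$ and then $m\to\infty$. ∎

### 4.2 Learning the Prior

For binary rewards, the construction in Theorem 1(a) can use $\lambda_1=\delta_0$, $\lambda_2=\delta_1$, $z_0=1/3$ and $z_1=2/3$. There are at most $m^{2K}$ count tables, and the posterior concentrates uniformly over them. For each $\epsilon>0$, we obtain one family of at most $K^{m^{2K}}$ priors that contains an $\epsilon$-optimal prior for every binary environment.

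Suppose that each of $n$ training tasks supplies $m$ rewards from every arm, as in [19]. Replaying $\mathrm{TS}_P$ on these rewards gives an unbiased estimate of its transfer reward. Let $\widehat P$ maximise this estimate over the family. Hoeffding's maximal inequality gives

$$
\mathbb E\,\mathcal R(\mathrm{TS}_{\widehat P})\ge\mathcal R^*-\epsilon-\sqrt{\frac{m^{2K}\ln K}{2n}} .
$$

Thus maximising the empirical transfer reward over priors is enough to approach the Bayes-optimal value.

## 5 Related Work

We take the objective of selecting a prior by its transfer reward from Flynn et al. [5]. Their bounds address the error from observing finitely many tasks, whereas ours address the loss from fixing the base learner. Meta-learning methods for Thompson sampling usually try to recover the true prior [3, 10, 21]. The example in Section 2 and Theorem 2 show that these two targets can have polynomially different regrets. Min, Moallemi and Russo [15] tune parameters of Thompson sampling by policy gradients and observe improvements in experiments.

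The strongest comparison with the optimal policy that we know of is due to Sellke and Valiant [18]. For independent arms and the true prior, they show that Thompson sampling makes at most twice the optimal expected number of mistakes. Our results concern reward and allow arbitrary dependence, but use a designed prior. The sensitivity of Thompson sampling to its prior is studied in [8, 13, 21].

Agrawal and Goyal [1] show that Thompson sampling with the usual Gaussian prior has worst-case regret of order $\sqrt{Km\ln K}$. Jin et al. [9] remove the logarithm by modifying the sampling step. Corollary 1 attains the minimax order for Gaussian tasks through the prior alone. Other ways to steer posterior sampling add an optimistic term to the likelihood [24], or choose a new belief in every round [23]. Russo and Van Roy [16] connect the analyses of UCB and Thompson sampling. Lemma 3 connects the actions that they take.

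The idea that an extreme prior can produce almost any behaviour has precedents. Freedman [6] constructs priors with badly behaved posteriors. Shmaya and Yariv [20] show that very general observed choices are consistent with Bayesian updating. Leike and Hutter [12] construct priors that make a Bayes-optimal agent in general environments follow a prescribed policy. Theorem 1(a) is in this spirit. In our Gaussian results, the hypotheses are restricted to stationary bandits in a fixed parametric family. Storing the state of a program in counters is a classical idea [14], and Algorithm 1 reads a sample mean in the manner of a ramp analogue-to-digital converter.

## 6 Conclusion

We asked whether a prior is a rich enough inductive bias for lifelong learning of MAB tasks. For Thompson sampling, it is sufficient for Bayes-optimality in the bounded-reward model. With the exact Gaussian likelihood, it is sufficient up to the errors in Theorem 2, and it can reproduce the standard index algorithms.

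Our results concern what priors can express. The priors that we construct depend on the horizon, have large supports, and put their mass on tasks far from those in the environment. We do not propose them for practical use. The exponent in Theorem 2 has not been optimised, and the bound is informative only for very long tasks.

We do not know whether the additive term in Theorem 2 is necessary, or whether the theorem holds for two arms. It also remains open whether a similar guarantee is possible when the prior is confined to Bernoulli tasks, or to Gaussian tasks with means in a fixed interval. Proposition 1 rules out only exact optimality in the Bernoulli case.

## A Additional Proofs

### A.1 Proof of Lemma 5

We analyse the complete sequence of moves. Since gaps are nonnegative, this can only overestimate the regret of the first $m$ pulls.

For $j\ge1$ we have $n_{j+1}\le2n_j$, so $\sum_an_{j_a}<2m$ throughout. Every ramp $j\ge1$ that is reached has $j+1\le J$. By the choice of $n_1$,

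$$
\sum_{i\le j}\ell_i\le\frac{5HJ\sqrt{n_j}}{\eta}\le\frac{\eta^2n_j}{4D^2}. \tag{3}
$$

In particular, a count in ramp $j\ge1$ satisfies

$$
n_j\le N_a\le(1+\eta)n_j\le4m. \tag{4}
$$

**Accuracy of the stored values.** For each arm and each interval among its first $4m$ rewards, take the sum of the centred rewards divided by the square root of the interval's length. Let $\xi$ be the largest absolute value of these variables. Each is standard normal, and there are at most $16Km^2\le16m^3$ of them. Since $\mathbb Ee^{Z^2/4}=\sqrt2$ for a standard normal $Z$,

$$
\Pr(\xi>D)\le\mathbb E\big[e^{\xi^2/8}\,\mathbb I\{\xi>D\}\big]\le16\sqrt2\,m^3e^{-D^2/8}\le23m^{-5}. \tag{5}
$$

Suppose that $\xi\le D$. Let $\bar r_t$ be the mean of the first $t$ rewards of an arm. For $t$ in ramp $j\ge1$, split the centred sum at $p_j$ and use (3) to obtain

$$
|\bar r_t-\bar r_{p_j}|\le\frac{D\sqrt{\ell_j}}{n_j}+\frac{\ell_j}{n_j}\frac{D}{\sqrt{n_j}}\le\frac{2D\sqrt{\ell_j}}{n_j}\le\frac{\eta}{\sqrt{n_j}} .
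$$

These means all lie in $(-1,2)$, because $D<\sqrt{n_1}$. As $y_{j,0}=-1$ and $y_{j,I_j}\ge2$, the move stops in a cell $i\ge1$. The mean at its start is at most $y_{j,i}$, and the mean at the start of the previous cell exceeds $y_{j,i}-\eta/\sqrt{n_j}$.

Consider a time between moves, after the first $K$ moves. Write $x_a=S_a/N_a$, and let $y_a$ be the value of the cell containing $N_a$. We have shown that $\xi\le D$ implies

$$
|x_a-y_a|\le3\eta/\sqrt{n_{j_a}}\qquad\text{for every }a. \tag{6}
$$

**An auxiliary problem.** From a vector $\mathbf j=(j_1,\dots,j_K)$, a strategy selects an arm $a$, pays $\Delta_a(n_{j_a+1}-n_{j_a})$, observes the next block of that arm, and increments $j_a$. Payments are not observed. The problem ends when $\sum_an_{j_a}\ge m$.

Let $F_\pi(\theta)\in[0,2m]$ be the expected remaining payment of strategy $\pi$ on task $\theta$. For a finite measure $\nu$ on tasks, define

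$$
W(\mathbf j,\nu,a)=\inf_{\pi\text{ starting with }a}\int F_\pi\,d\nu,\qquad V(\mathbf j,\nu)=\min_aW(\mathbf j,\nu,a),
$$

with $V=0$ once the problem has ended. After its first $K$ moves, our ramp policy moves an arm that minimises $W(\mathbf j,\widehat\nu,a)$, where

$$
\widehat\nu(d\theta)\propto\mathcal T(d\theta)\exp\Big(-\frac12\sum_an_{j_a}(\theta_a-y_a)^2\Big).
$$

This choice is a function of $N$, as required. It does not depend on the normalisation of $\widehat\nu$.

Number these later moves $k=0,1,\dots$. Let $\mathcal F_k$ be the full history before move $k$, let $\nu_k$ be the true posterior given $\mathcal F_k$, and let $V_k=V(\mathbf j_k,\nu_k)$. Let $a_k$ be the selected arm and $X_k$ its payment. After termination, set $V_k=X_k=0$. Before termination,

$$
\mathbb E[X_k+V_{k+1}\mid\mathcal F_k]\le W(\mathbf j_k,\nu_k,a_k). \tag{7}
$$

To see this, take any strategy that starts with $a_k$. Its first block is known at $\mathcal F_{k+1}$. Given $\theta$, all later blocks are independent of $\mathcal F_{k+1}$. Its conditional remaining payment is therefore at least $V_{k+1}$.

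We also have

$$
\mathbb EV_0\le(1+\epsilon)\,\mathrm{Reg}^*. \tag{8}
$$

Indeed, run any $m$-round policy on the concatenated blocks. The first blocks are already known, and we buy another only when the policy needs a reward from it. The auxiliary problem ends no later than this simulated run. Suppose that the full simulated run pulls arm $a$ a total of $N_a^*$ times. Block $j+1$ is bought only if $n_j<N_a^*$, and $n_{j+1}-n_1\le(1+\epsilon)n_j$. The total payment for arm $a$ is thus at most $(1+\epsilon)\Delta_aN_a^*$, which gives (8).

**The effect of rounding.** At move $k$, we have $\widehat\nu\propto e^\phi\nu_k$, where

$$
\phi(\theta)=\frac12\sum_a\Big(N_a(\theta_a-x_a)^2-n_{j_a}(\theta_a-y_a)^2\Big).
$$

Let $\rho(\theta)=\max_a\sqrt{n_{j_a}}\,|\theta_a-x_a|$. When (6) holds, (4) gives

$$
|\phi|\le\frac K2\big(\eta\rho^2+6\eta\rho+9\eta^2\big)\le\frac{K\eta}{2}(\rho+3)^2 .
$$

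Hence $|\phi|\le2\epsilon/J$ where $\rho\le D$, and $|\phi|\le\rho^2/8$ where $\rho>D$. Put $\zeta_k=\int_{\rho>D}e^{\rho^2/8}\,d\nu_k$, and set $\zeta_k=0$ after termination. For every function $F$ with values in $[0,2m]$,

$$
\int Fe^\phi d\nu_k\le e^{2\epsilon/J}\int F\,d\nu_k+2m\zeta_k,\qquad
\int F\,d\nu_k\le e^{2\epsilon/J}\int Fe^\phi d\nu_k+2m\zeta_k .
$$

Take infima over strategies, and use the definition of $a_k$ and $e^{2\epsilon/J}\le2$. When (6) holds, this yields

$$
W(\mathbf j_k,\nu_k,a_k)\le e^{4\epsilon/J}V_k+6m\zeta_k .
$$

Otherwise, we use $W\le2m$.

At the true mean vector, $\rho\le\xi$. The tower property and (5) therefore give $\mathbb E\zeta_k\le23m^{-5}$. Combining these estimates with (7),

$$
\mathbb E[X_k+V_{k+1}]\le e^{4\epsilon/J}\,\mathbb EV_k+184m^{-4}.
$$

There are at most $J\le m$ moves, and $m>Kn_1$ ensures that $184m^{-3}\le1$. Iterating and applying (8), we find that

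$$
\mathbb E\sum_kX_k\le e^{4\epsilon}\big((1+\epsilon)\,\mathrm{Reg}^*+1\big).
$$

Finally, by (4), the regret of all the pulls is at most

$$
(1+\eta)\,\mathbb E\sum_a\Delta_an_{j_a}\le(1+\epsilon)\Big(Kn_1+\mathbb E\sum_kX_k\Big)\le2Kn_1+e^{6\epsilon}\big(\mathrm{Reg}^*+1\big).\qquad∎
$$

### A.2 Proof of Theorem 1(b)

The posterior under $\mathcal T$ depends only on $(N,S)$. By backward induction, some Borel function of $(N,S)$ is a Bayes-optimal policy.

For each $N\in\mathcal N$, consider the law of the stack sums at these fixed counts. Under this law, the optimal action agrees, outside an arbitrarily unlikely set, with a function of the point nearest to $S$ in a sufficiently large and fine finite cubic grid centred at the origin. A union bound over $\mathcal N$, together with the integrability of $\max_a|\theta_a|$, shows that policies $\pi(N,s)$ using the nearest grid point $s$ approach $\mathcal R^*$. The nearest point is almost surely unique. By Lemma 1, it suffices to imitate such a policy in $\mathsf G_\delta$.

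Choose a strictly decreasing sequence $v(0),\dots,v(m-1)$ with every $1/v(k)$ in $(1-\delta,1+\delta)$. By the proof of Lemma 3, $u_a(N)=\sqrt{v(N_a)}$ is separating. Let $w$ be the corresponding function in (1).

For each $N'\in\mathcal N$ and each grid point $s$, put $v_a=v(N'_a)$ and $d=\pi(N',s)$. Define a Gaussian task with precisions $\kappa_a$ and means $\theta_a$ given by

$$
\kappa_a=v_a\Big(1-\frac{\mathbb I\{a=d\}}{L}\Big),\qquad
\theta_a=\frac{L^3v_a+Ls_a}{\kappa_a}=L^3+L^2\,\mathbb I\{a=d\}+O(L).
$$

For large $L$, its variances lie in $[1-\delta,1+\delta]$ and its unique best arm is $d$. Let $e_a=(\kappa_a\theta_a^2-L^6v_a)/2$, which is $O(L^5)$. Give this task prior weight proportional to

$$
\exp\Big(-L^6w(N')+\sum_aN'_ae_a-\frac L2\|s\|_2^2\Big).
$$

Fix a history. The terms of the Gaussian log-likelihood that contain squared rewards or $\ln\kappa_a$ remain bounded as $L\to\infty$. Up to a term common to all tasks, the log posterior weight is therefore

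$$
-L^6\Big(w(N')+\frac12\sum_av_aN_a\Big)+\sum_a(N'_a-N_a)e_a+L^3\sum_av_aS_a-\frac L2\|s-S\|_2^2+O(1).
$$

By (1), the posterior concentrates on tasks with $N'=N$. Among these tasks, the first and third terms are constant and the second vanishes. The posterior thus concentrates on the grid point $s$ nearest to $S$, and Thompson sampling plays $\pi(N,s)$ with probability tending to 1. ∎
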